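# Denoising and Change Point Localisation in Regression Coefficients without Eigenvalue Conditions, When Changes Are Separated by the Dependence Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear regression with $p$ ordered sub-Gaussian covariates of unknown covariance and a coefficient vector with at most $s$ change points. Existing guarantees for the fused lasso and its $\ell_0$ relatives rest on restricted isometry or eigenvalue conditions. We show that the spacing of the change points can replace such conditions.

Suppose that covariates more than $w$ apart are uncorrelated, or sufficiently weakly correlated, possibly after differencing a fixed number of times. Suppose also that each window of length $w$ contains boundedly many change points, and that the coefficients lie in a known range of polynomial size relative to the noise. Correlations at lags up to $w$ are unrestricted, $w$ may be of order $p/s$, and the covariance may be singular. We give a polynomial-time estimator with at most $s$ change points. It attains the prediction rate of exhaustive search, $\sigma^2s/n$ times one logarithm, from a sample size linear in $s$ up to logarithms. In the same class, the penalised fused lasso can need order $p$ observations for one change point.

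When the spacing is of order $p/s$, a semidefinite program also handles low-rank long-range dependence, from a sample size quadratic in $s$. Both methods yield localisation guarantees.

## 1 INTRODUCTION

In spectroscopy and in regression on time series, the covariates have an order, and neighbouring covariates are often close to collinear. We consider the model

$$y_i=a_i^\top x^*+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $a_i\in\mathbb R^p$ has unknown covariance $\Sigma$ and $x^*$ is piecewise constant with at most $s$ change points. Denoising asks for a small value of $\|\hat x-x^*\|_\Sigma^2=(\hat x-x^*)^\top\Sigma(\hat x-x^*)$. Localisation asks for the change points themselves.

Exhaustive search over the change points has prediction error of order $\sigma^2s\log(p)/n$ for every $\Sigma$, at a cost exponential in $s$. Efficient methods have needed more.

Wang, Madrid Padilla, Yu and Rinaldo (2022), our starting point, study the fused lasso of Tibshirani et al. (2005). For dense coefficients they assume both a restricted isometry condition and a minimal spacing of order $p/s$. Genzel et al. (2020) use the same spacing with isotropic designs. The $\ell_0$ methods of Xu and Fan (2019) and Xu et al. (2020) need no spacing, but require two-sided restricted eigenvalue bounds. Wang et al. also report experiments with band designs and near-infrared spectra, for which such bounds are doubtful.

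Work on sparse regression treats several kinds of ill-conditioning:

- Das and Kempe (2008) use dynamic programming for known covariances of constant bandwidth.
- Kelner et al. (2021) treat graphical models with a sample size proportional to the treewidth. For covariances of bandwidth $w$, their running time is of order $w^{O(s)}$.
- Kelner et al. (2023, 2024) allow a few outlying eigenvalues or latent factors.
- Chandrasekaran et al. (2025) allow general designs when the support is random.

A band covariance with $w\asymp p/s$ can have order $p$ vanishing eigenvalues, and order $w$ exact linear dependencies across each cut. These results do not cover it. Our contributions are as follows.

- **Theorem 1** attains the rate of exhaustive search in polynomial time, from a nearly linear sample size, with no eigenvalue condition. It requires weak correlation beyond lag $w$, boundedly many changes per window of length $w$, and a polynomial-size grid for the levels. To our knowledge, no such guarantee was available even for band covariances.
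- **Propositions 2 and 3** show that the fused lasso does not have this property. They also show, under the exponential time hypothesis, that the exponent of the running time must grow with the ratio of range to spacing if at most $s$ changes are returned.
- **Theorem 4** allows strong long-range dependence of low rank, with correlations below lag $w$ still unrestricted. Under the spacing condition of Wang et al., it needs a sample size quadratic in $s$.
- **Proposition 7** localises the change points when $s$ is known, at a rate determined by their identifiability under $\Sigma$.

### 1.1 Notation and Problem Setup

Let $A$ have rows $a_i^\top$. We do not divide the rows by $\sqrt n$, so our squared errors are $1/n$ times those of Wang et al. Let $(Dx)_t=x_t-x_{t+1}$, let $D^q$ be the $q$th difference operator, and let $S(x)=\{t:x_t\ne x_{t+1}\}$.

Write $d(S_1|S_2)=\max_{t\in S_2}\min_{t'\in S_1}|t-t'|$, and let $d_{\mathrm H}$ be the Hausdorff distance. The distance between an empty and a nonempty set is $p$.

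Fix an integer $1\le w\le p$. Divide $\{1,\dots,p\}$ into $M=\lfloor p/w\rfloor$ consecutive blocks $B_1,\dots,B_M$ with lengths in $[w,2w)$, and put $B_0=B_{M+1}=\emptyset$. A change point $t$ is *inside* a block if the block contains both $t$ and $t+1$.

**Model 1.** The data follow (1), with independent and identically distributed pairs $(a_i,\epsilon_i)$.

1. The variables $a_i$ and $\epsilon_i$ are independent and centred. They satisfy $\|\epsilon_i\|_{\psi_2}\le U\sigma$ and $\|a_i^\top x\|_{\psi_2}\le U\|x\|_\Sigma$ for all $x$.
2. For given integers $1\le s<p$ and $k\ge1$, the vector $x^*$ has at most $s$ change points, of which at most $k$ are inside any one block.
3. We are given a grid $\mathcal G$ of $N\ge2$ equally spaced values whose convex hull contains every $x_t^*$. Its step $\eta$ satisfies $\eta\,p\max_t\Sigma_{tt}^{1/2}\le\sigma/\sqrt n$.

If $\max_t\Sigma_{tt}\le1$ and $\|x^*\|_\infty\le H$, one can take $N=\lceil2Hp\sqrt n/\sigma\rceil+1$. Our running times are polynomial in $N$, and hence in $H/\sigma$. The statistical bounds depend only on $\log N$.

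Let $\Delta$ be the length of the shortest constant segment of $x^*$. One can take $k=\lceil2w/\Delta\rceil$, so $k=2$ suffices when $\Delta\ge w$.

Let $\mathcal X$ be the set of vectors in $\mathcal G^p$ that satisfy item 2. Fix $\delta\in(0,1/2]$ and put

$$\ell=\log(pN/\delta),\qquad L=\lceil\log_2(M+1)\rceil .$$

Constants $C,c>0$ depend only on $U$ unless stated otherwise.

## 2 DENOISING

### 2.1 A Splicing Estimator

Our first condition concerns only distant covariates.

**Definition 1 (Correlation beyond lag $w$).** For an integer $q\ge0$, let $\rho_q(w)$ be the least $\rho\ge 0$ with the following property. For every interval $J$, every linear combination $X$ of $\{(D^qa_1)_t:t\in J\}$, and every linear combination $Y$ of $\{(D^qa_1)_t:\operatorname{dist}(t,J)>w\}$,

$$|\operatorname{Cov}(X,Y)|\le\rho\sqrt{\operatorname{Var}(X)\operatorname{Var}(Y)} .$$

Every covariance of bandwidth $w$ has $\rho_0(w)=0$. If such a sequence is summed $q$ times and any random polynomial trend of degree less than $q$ is added, then $\rho_q(w)=0$. Random walks and their integrals are examples. Stationarity is not required.

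**Patterns.** For $x\in\mathcal X$ and $1\le j\le M$, the *pattern* $\pi_j(x)$ records:

- the values of $x$ on $B_j$;
- the number $c_j(x)$ of change points $t<\min B_j$;
- the moments $\sum_{t<\min B_j}t^hx_t$ for $0\le h<q$.

The patterns $\pi_0$ and $\pi_{M+1}$ are fixed symbols. Let $\mathcal X_\mu$ consist of the $x\in\mathcal X$ whose total moments $(\sum_{t\le p}t^hx_t)_{h<q}$ equal $\mu$. For $q=0$ there is only one such class.

Suppose that $x,x'\in\mathcal X_\mu$ have the same pattern at $j$. Following $x$ up to $B_j$ and $x'$ afterwards gives another member of $\mathcal X_\mu$, which inherits the corresponding patterns. Thus $\mathcal X_\mu$ is the set of paths in a layered graph whose vertices are patterns. This graph has size $(pN)^{O(k+q^2)}$.

**The table.** Form a binary tree with root $(0,M+1)$. A node $(i,j)$ with $j-i\ge2$ has children $(i,m)$ and $(m,j)$, where $m=\lfloor(i+j)/2\rfloor$. The depth is at most $L$.

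For each node $(i,j)$ and each pair $(\pi_i,\pi_j)$ realised in $\mathcal X_\mu$, store one *complete vector* of $\mathcal X_\mu$ with these patterns. The initial entries are found by graph search, without the data.

**Splicing.** Take an internal node $(i,j)$ and patterns $(\pi_i,\pi_m,\pi_j)$ for which the node and both children have entries. Their *splice* follows

- the entry of $(i,m)$ on $B_i\cup\dots\cup B_m$;
- the entry of $(m,j)$ on $B_m\cup\dots\cup B_j$;
- the entry of $(i,j)$ elsewhere.

The splice belongs to $\mathcal X_\mu$. To *update* one of these three nodes, treat each of its entries as follows. Keep the entry's two patterns fixed, choose the third pattern to minimise the residual sum of squares of the splice, and overwrite the entry with that splice.

**The estimator.** Let $T=\lceil\log_2N\rceil$. Take disjoint batches of observations of sizes $n_t=\lfloor n/(2T)+n2^{t-T-2}\rfloor$, for $t=1,\dots,T$. For each $\mu$, run $T$ rounds. Round $t$ uses batch $t$ and makes two passes.

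1. *Upward pass.* Visit the internal nodes from the deepest to the root, updating each visited node.
2. *Downward pass.* Visit the internal nodes from the root downwards, updating both children of each visited node.

There is one root entry for each $\mu$. Let $\hat x$ be the one with the smallest residual sum of squares on the last batch.

**Theorem 1.** *Under Model 1, suppose that*

$$\rho_q(w)\le\frac1{200L\sqrt s}\qquad\text{and}\qquad n\ge Cs\ell^4 . \tag{2}$$

*Then $\hat x$ has at most $s$ change points and is computed in $n(pN)^{O(k+q^2)}$ arithmetic operations. With probability at least $1-\delta$,*

$$\|\hat x-x^*\|_\Sigma^2\le\frac{C\sigma^2s\ell}{n}. \tag{3}$$

The bound is minimax up to the factor $\ell$. When $\Sigma=I$, estimating the levels with known change points already costs order $\sigma^2s/n$.

Dynamic programming for segmentation goes back to Bellman (1961), and the two passes follow the schedule of belief propagation (Pearl, 1988). Those methods need an objective that is a sum of known local terms. The residual sum of squares is not such a sum, since distant columns of $A$ have nonzero sample correlations. Discarding these correlations can destroy the cancellations that make $\|x\|_\Sigma$ small.

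Splicing preserves the cancellations, because it compares only complete vectors. Suppose that the entries carrying the true patterns have error at most $R$. A comparison over a stretch with $b$ changes is then disturbed by about $R\sqrt{b\ell/n_t}$. Disturbances on disjoint stretches add in squares, so a round halves $R$ once $n_t$ is nearly linear in $s$. The estimator never needs to know which patterns are true.

### 2.2 The Roles of Conditioning and Spacing

The fused lasso can fail within the class of Theorem 1, even for a tridiagonal covariance and one central change point.

**Proposition 2.** *Let $p$ be even, and let $v$ have $p/2$ entries $1$ followed by $p/2$ entries $-1$. Take Gaussian covariates, $N(0,\sigma^2)$ noise, and*

$$\Sigma=\operatorname{diag}(v)D^\top D\operatorname{diag}(v)+p^{-6}I,\qquad x^*=\sigma p^{5/2}v,$$

*so that $\|x^*\|_\Sigma=\sigma$. If $n\le p/4$, the following holds with probability at least $1-Ce^{-cp}$. For all $\lambda_1,\lambda_2\ge0$, not both zero, every minimiser $x$ of*

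$$\|y-Ax\|^2+\lambda_1\|x\|_1+\lambda_2\|Dx\|_1$$

*satisfies $\|x-x^*\|_\Sigma\ge(1-3/p)\sigma$.*

In this example Theorem 1 applies with $w=s=k=1$, $q=0$ and $N=O(p^4)$. It needs only order $\log^4(p/\delta)$ observations.

The next result shows that the exponent $O(k)$ in Theorem 1 has the right order. The reduction is of a standard type; see Natarajan (1995) and Gupte and Vaikuntanathan (2021).

**Proposition 3.** *Assume the exponential time hypothesis for randomised algorithms. There is $c>0$ such that, for every sufficiently large fixed $k$, no estimator running in time $O(n(pN)^{ck})$ both returns at most $s$ change points and has the guarantee of Theorem 1 with $\delta=1/3$. This remains true when $\rho_0(w)=0$ and $\Delta\ge w/(2k+1)$.*

### 2.3 A Semidefinite Estimator

Condition (2) excludes general latent factors, and it excludes some well-conditioned designs. The next condition covers both.

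**Definition 2 (Local decomposition).** Let $\Lambda\ge1$. The covariance $\Sigma$ has a $(\Lambda,d)$-*local decomposition* if

$$\Sigma^{1/2}=F+\sum_{j=0}^MG_j,\qquad\operatorname{rank}F\le d,\qquad\sum_{j=0}^MG_j^\top G_j\preceq\Lambda\Sigma,$$

where the columns of $G_j$ outside $B_j\cup B_{j+1}$ vanish.

The estimator uses neither the decomposition nor $\Lambda$ and $d$. Take the layered graph with $q=0$, and let $E_j$ be its edges from layer $j$ to layer $j+1$. For $\alpha\in E_j$, let $v_\alpha\in\mathbb R^p$ carry the values that $\alpha$ assigns to $B_{j+1}$ and vanish elsewhere. Put $r_\alpha=\mathbf 1\{\alpha\in E_0\}y-Av_\alpha$.

A vector indexed by edges is a *flow* if inflow equals outflow at every vertex of layers $1,\dots,M$. Let $Z$ minimise

$$\sum_{\alpha,\beta}Z_{\alpha\beta}\,r_\alpha^\top r_\beta \tag{4}$$

subject to the following constraints:

- $Z$ is positive semidefinite and entrywise nonnegative;
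- every column of $Z$ is a flow;
- $Z_{\alpha\beta}=0$ for distinct edges $\alpha,\beta$ in the same $E_j$;
- $\sum_{\alpha\in E_0}Z_{\alpha\alpha}=1$.

This is a lift of the path polytope in the manner of Lovász and Schrijver (1991), and it has size $(pN)^{O(k)}$.

The numbers $z_\alpha=Z_{\alpha\alpha}$ form a unit flow. Define $\bar x=\sum_\alpha z_\alpha v_\alpha$. Also let $\tilde x\in\mathcal X$ be a random path that leaves each vertex along an edge $\alpha$ with probability proportional to $z_\alpha$.

Call a matrix *local* if it is a sum of positive semidefinite matrices, each supported on two adjacent blocks.

**Theorem 4.** *Under Model 1, suppose that $\Sigma$ has a $(\Lambda,d)$-local decomposition and that $n\ge C(\Lambda^2M^2k\ell+\Lambda Md)$. With probability at least $1-\delta$,*

$$\|\bar x-x^*\|_\Sigma^2\le\frac{C\sigma^2(\Lambda Mk\ell+d)}n . \tag{5}$$

*On the same event, the right side of (5) bounds $\mathbb E(\|\tilde x-x^*\|_Q^2\mid A,y)$ for every local matrix $Q\preceq\Sigma$.*

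We give two sufficient conditions for Definition 2.

**Proposition 5.**

*(i) Suppose that $\Sigma_0\preceq\Sigma\preceq\Lambda\Sigma_0$ with $\Sigma_0\succeq0$. Suppose that, for every $t$, the submatrix of $\Sigma_0$ with rows $\le t$ and columns $>t+w$ has rank at most $r$. Then $\Sigma$ has a $(\Lambda,rM)$-local decomposition. If $r=0$, then $\Sigma_0$ is local.*

*(ii) Suppose that, for every $t$, at most $r$ canonical correlations between the covariates with indices $\le t$ and those with indices $>t+w$ exceed $(1-1/\Lambda_0)^{1/2}$. Then $\Sigma$ has a $(16\Lambda_0M,rM)$-local decomposition.*

Part (i) holds with $r=0$ for band covariances and for all covariances of condition number at most $\Lambda$. It also covers $r$ latent factors and state-space models of state dimension $r$, with an arbitrary band covariance added to either.

**Corollary 6.** *Under Model 1, suppose that $\Delta\ge c_0p/(s+1)$. Take $w=\lfloor p/(s+1)\rfloor$ and $k=\lceil2/c_0\rceil$, and assume the condition of Proposition 5(i). If $n\ge Cs^2\Lambda(\Lambda\ell+r)$, then with probability at least $1-\delta$,*

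$$\|\bar x-x^*\|_\Sigma^2\le C\sigma^2s(\Lambda\ell+r)/n .$$

*Here $C$ depends only on $U$ and $c_0$.*

This follows because $M\le2(s+1)$. Kelner et al. (2024) give evidence that a quadratic sample size is unavoidable in related sparse problems. We do not prove that it is necessary here.

## 3 CHANGE POINT LOCALISATION

Suppose now that $x^*$ has exactly $s$ change points $t_1<\dots<t_s$, with jump sizes $\kappa_1,\dots,\kappa_s$. Under a singular design they need not be identifiable, so any guarantee must involve $\Sigma$.

Let $\bar{\mathcal X}$ be defined like $\mathcal X$, with values in the convex hull of $\mathcal G$. Put

$$\omega(\varepsilon)=\max\{d(S(x)|S(x^*)):x\in\bar{\mathcal X},\ \|x-x^*\|_\Sigma\le\varepsilon\}.$$

For an explicit bound on $\omega$, let $\vartheta_i(h)$ be the minimum of $\|x\|_\Sigma^2$ over all $x\in\mathbb R^p$ that equal some constant on $(t_i-h,t_i]$ and that constant plus one on $(t_i,t_i+h]$.

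**Proposition 7.** *Let $h\le\Delta/2$ be a positive integer.*

*(i) Under the conditions of Theorem 1, let $\varepsilon_n^2$ be the right side of (3), and suppose that $\omega(\varepsilon_n)<\Delta/2$. With probability at least $1-\delta$,*

$$|S(\hat x)|=s\qquad\text{and}\qquad d_{\mathrm H}(S(\hat x),S(x^*))\le\omega(\varepsilon_n).$$

*(ii) With $N(0,\sigma^2)$ noise, there is $x'\in\bar{\mathcal X}$ such that every estimator has Hausdorff error at least $\omega(\sigma/\sqrt n)/2$, with probability at least $1/4$, under $x^*$ or under $x'$.*

*(iii) If $\min_i\kappa_i^2\vartheta_i(h)>\varepsilon^2$, then $\omega(\varepsilon)<h$.*

*(iv) Let $h\le w/2$, and let $\bar\varepsilon_n^2$ be the right side of (5). On the event of Theorem 4, with conditional probability at least $1-\bar\varepsilon_n^2\sum_i\{\kappa_i^2\vartheta_i(h)\}^{-1}$, the vector $\tilde x$ has exactly $s$ change points and Hausdorff error less than $h$.*

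Parts (i) and (ii) match up to a factor $Cs\ell$ in the sample size, for every design satisfying (2).

If $\Sigma\succeq lI$, then $\vartheta_i(h)\ge lh/2$. With $\kappa=\min_i\kappa_i$, the localisation error of $\hat x$ is then at most $C\sigma^2s\ell/(nl\kappa^2)$, provided this is at most $\Delta/2-1$. This has the form obtained by Wang et al. through the mean filter of Lin et al. (2017). Here no filter is needed, because $s$ is given.

## 4 CONCLUSIONS

For separated change points, collinearity at distances below the spacing is not a computational obstacle. When correlations beyond that distance satisfy (2), the rate of exhaustive search is attainable in polynomial time from nearly linearly many observations in $s$. Under spacing of order $p/s$, low-rank long-range dependence can be handled with quadratically many.

The running times are polynomials of high degree and depend on the grid size, so we make no claim of practical speed. We have not determined whether the factor $s$ in the localisation bound can be removed in this generality.

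## A ADDITIONAL NOTATION

Round the entries of $x^*$ down to the grid to obtain $x^\circ\in\mathcal X$. Model 1 gives $\|x^*-x^\circ\|_\Sigma\le\sigma/\sqrt n$, so it suffices to bound distances to $x^\circ$. Put $\epsilon_i'=y_i-a_i^\top x^\circ$.

Write $a_i=\Sigma^{1/2}g_i$, with $g_i$ isotropic on the range of $\Sigma$. For a batch of size $n'$, define

$$\Xi=\frac1{n'}\sum_i(g_ig_i^\top-\mathbb Eg_ig_i^\top),\qquad\chi=\frac1{n'}\sum_i\epsilon_i'g_i,\qquad\zeta(u)=\chi^\top\Sigma^{1/2}u .$$

The empirical inner product is

$$\langle u,v\rangle_{\mathrm e}=\langle u,v\rangle_\Sigma+u^\top\Sigma^{1/2}\Xi\Sigma^{1/2}v.$$

The mean squared residual of $x^\circ+u$ equals $\|u\|_{\mathrm e}^2-2\zeta(u)$ plus a term that does not depend on $u$.

A batch is $\gamma$-*accurate* on a subspace if $|\langle u,v\rangle_{\mathrm e}-\langle u,v\rangle_\Sigma|\le\gamma\|u\|_\Sigma\|v\|_\Sigma$ for all $u,v$ in that subspace.

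**Lemma 8.** *Fix a subspace of dimension at most $d$ in the range of $\Sigma$. If $\tau\ge1$ and $d+\tau\le n'$, then with probability at least $1-4e^{-\tau}$, all unit vectors $v,v'$ in the subspace satisfy*

$$|v^\top\Xi v'|\le C\sqrt{(d+\tau)/n'},\qquad|\chi^\top v|\le C\sigma\sqrt{(d+\tau)/n'} .$$

*Proof.* The products $(g_i^\top v)(g_i^\top v')$ and $\epsilon_i'g_i^\top v$ have sub-exponential norms at most $C$ and $C\sigma$. Also $\|\mathbb E\chi\|=\|x^*-x^\circ\|_\Sigma\le\sigma/\sqrt n$. Apply Bernstein's inequality on a $1/4$-net of size at most $9^d$ (Vershynin, 2018, Sections 2.8 and 4.4). ∎

## B PROOFS OF THE RESULTS IN SECTION 2

### B.1 Proof of Theorem 1

Write $\rho=\rho_q(w)$. In this subsection $\|\cdot\|$ means $\|\cdot\|_\Sigma$.

Given $\nu>0$ and $b\ge0$, call a vector $f$ *$b$-regular* if $|\zeta(f)|\le\nu\sqrt b\,\|f\|$. For such a vector, define

$$\psi_b(f)=\{\|f\|^2-2\zeta(f)+2\nu^2b\}^{1/2}.$$

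Since $2\nu\sqrt b\,\|f\|\le\|f\|^2/2+2\nu^2b$, this is well defined and

$$\|f\|\le\sqrt2\,\psi_b(f). \tag{6}$$

The following lemma describes one comparison.

**Lemma 9.** *Let $f,f'$ be $b$-regular. Suppose that the batch is $\gamma$-accurate on $\operatorname{span}(u,f,f')$, with $\gamma\le1/10$, and that $|\langle u,f-f'\rangle_\Sigma|\le\rho\|u\|\|f-f'\|$. If the residual sum of squares of $x^\circ+u+f$ is at most that of $x^\circ+u+f'$, then*

$$\psi_b(f)\le(1+5\gamma)\psi_b(f')+4(\gamma+\rho)\|u\|.$$

*Proof.* Write $\psi=\psi_b(f)$ and $\psi'=\psi_b(f')$. The comparison of residuals says that $\langle f-f',f+f'+2u\rangle_{\mathrm e}\le2\zeta(f-f')$. Hence

$$\psi^2-\psi'^2\le\|f-f'\|\,\{\gamma(\|f\|+\|f'\|)+2(\gamma+\rho)\|u\|\}.$$

The claim is trivial if $\psi+\psi'=0$. Otherwise, use (6) and divide by $\psi+\psi'$ to get

$$\psi-\psi'\le2\gamma(\psi+\psi')+2\sqrt2(\gamma+\rho)\|u\|.$$

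Rearranging proves the lemma. ∎

**Step 1: regions and budgets.** Consider the run in which $\mu$ is the moment vector of $x^\circ$. The *true entry* of a node is the entry indexed by the patterns of $x^\circ$.

The *interior* of a node $I=(i,j)$ is $B_{i+1}\cup\dots\cup B_{j-1}$. Its *exterior* consists of the blocks before $B_i$ and after $B_j$. The true entry equals $x^\circ+f_I+u_I$, with $f_I$ supported in the interior and $u_I$ in the exterior. The upward pass changes only the vectors $f_I$. The downward pass changes only the vectors $u_I$.

Put $c_j=c_j(x^\circ)$, with $c_0=0$ and $c_{M+1}=s$. Give the interior of $I$ the *budget* $b_I=c_j-c_i$, and give its exterior the budget $s-b_I$. The budgets $b_I$ add over children. Their sum over any family of pairwise non-nested nodes is at most $s$.

For a non-root node $I$, consider all $x\in\mathcal X_\mu$ with the true patterns at $i$ and $j$. Let $\mathcal E_I^{\rm in}$ and $\mathcal E_I^{\rm out}$ be the sets of restrictions of $x-x^\circ$ to the interior and the exterior. For the root, put $\mathcal E^{\rm in}=\mathcal X-x^\circ$ and $\mathcal E^{\rm out}=\{0\}$. These deterministic sets have two properties.

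**(P1)** *Each is contained in $\mathcal X-x^\circ$, and a set with budget $b$ has at most $(pN)^{2b}$ elements.*

The inclusion follows by splicing with $x^\circ$. Given the boundary blocks, a restriction is determined by at most $b$ pairs of a change position and a new value. This gives at most $(1+(p-1)N)^b\le(pN)^b$ choices. The root needs one further factor $N$.

**(P2)** *If $f\in\operatorname{span}\mathcal E_I^{\rm in}$ and $u\in\operatorname{span}\mathcal E_I^{\rm out}$, then $|\langle f,u\rangle_\Sigma|\le\rho\|f\|\|u\|$.*

For the root, $u=0$. For other nodes, the patterns and total moments agree with those of $x^\circ$. Thus $f$, and each of the two pieces of $u$, annihilates the polynomials of degree less than $q$. A vector on an interval with this property is a combination of rows of $D^q$ supported in that interval. The intervals are separated by blocks of length at least $w$, so Definition 1 applies.

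**Step 2: the event for one round.** Condition on the batches before round $t$. The exterior errors $u_I$ at the start of the round are then fixed. Put

$$R=\max_I\|u_I\|,\qquad\gamma=C\sqrt{\ell/n_t},\qquad\nu=\sigma\gamma .$$

With conditional probability at least $1-\delta/T$, the following statements hold.

- **(a)** Every element of a set $\mathcal E_I^{\rm in}$ or $\mathcal E_I^{\rm out}$ with budget $b$ is $b$-regular.
- **(b)** If $b_I\ge1$, the batch is $\gamma\sqrt{b_I}$-accurate on $\operatorname{span}(u_I,f,f')$ for all $f,f'\in\mathcal E_I^{\rm in}$.
- **(c)** The batch is $\gamma\sqrt s$-accurate on the span of any three elements of $\mathcal X-x^\circ$.

To see this, apply Lemma 8 with $\tau$ a large multiple of $b\ell$, taking $b=s$ for (c), and use a union bound based on (P1). There are at most $4p$ nodes, and $T\le N$. Sets with budget zero contain only the zero vector. In (b), no union over $u_I$ is needed; this is the purpose of the fresh batch.

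Let $g=\sqrt s(\gamma+\rho)$. We have $n_t\ge n/(4T)$ and $L,T\le C\ell$. Condition (2) therefore gives

$$Lg\le1/100. \tag{7}$$

**Step 3: one update.** In an update of a true entry, one candidate uses the true third pattern. On the region being replaced, its error is a sum $f_1+f_2$:

- In an upward update, $f_1$ and $f_2$ are the interior errors of the two children.
- In a downward update, they are the interior error of the sibling and the exterior error of the parent.

In both cases, $f_1\in\mathcal E_J^{\rm in}$ and $f_2\in\mathcal E_J^{\rm out}$ for a node $J$, namely the first child or the sibling. The budgets $b_1,b_2$ of their original regions add up to the budget $b$ of the replaced region. By (P2), (6) and the linearity of $\zeta$,

$$\psi_b(f_1+f_2)^2\le(1+2\rho)\{\psi_{b_1}(f_1)^2+\psi_{b_2}(f_2)^2\}.$$

Let $u$ be the error on the region that is kept, and let $f$ be the selected error on the replaced region. If the batch is $\gamma'$-accurate on $\operatorname{span}(u,f,f_1+f_2)$, with $\gamma'\le\gamma\sqrt s$, then Lemma 9, (P2) and (7) yield

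$$\psi_b(f)\le(1+1/L)\{\psi_{b_1}(f_1)^2+\psi_{b_2}(f_2)^2\}^{1/2}+4(\gamma'+\rho)\|u\|. \tag{8}$$

**Step 4: the upward pass.** Let $Y_I=\psi_{b_I}(f_I)$ after this pass. At a leaf, $f_I=0$ and $Y_I^2=2\nu^2b_I$. At an internal node with children $I',I''$, statement (b) and (8) give

$$Y_I\le(1+1/L)(Y_{I'}^2+Y_{I''}^2)^{1/2}+4\sqrt{b_I}(\gamma+\rho)R .$$

This also holds when $b_I=0$, because then $Y_I=0$.

For a family $\mathcal A$ of pairwise non-nested nodes, put $\Phi(\mathcal A)=(\sum_{I\in\mathcal A}Y_I^2)^{1/2}$. Form $\mathcal A'$ by replacing each internal node of $\mathcal A$ by its children. Minkowski's inequality gives

$$\Phi(\mathcal A)\le(1+1/L)\Phi(\mathcal A')+4gR.$$

After $L$ replacements only leaves remain. Thus every such family satisfies

$$\Phi(\mathcal A)\le K:=e\,(\nu\sqrt{2s}+4LgR). \tag{9}$$

In particular, $\|f_I\|\le\sqrt2K$ for every $I$.

**Step 5: the downward pass.** Follow a path $I_0,I_1,\dots$ from the root, and let $J_h$ be the sibling of $I_h$. Put $X_h=\psi_{s-b_{I_h}}(u_{I_h})$ after this pass. Then $X_0=0$, and (c) and (8) give

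$$X_h\le(1+1/L)(X_{h-1}^2+Y_{J_h}^2)^{1/2}+4\sqrt2\,gK .$$

The siblings are pairwise non-nested. By induction, (7) and (9),

$$X_h\le(1+1/L)^h\Big\{\Big(\sum_{h'\le h}Y_{J_{h'}}^2\Big)^{1/2}+4\sqrt2\,hgK\Big\}\le3K .$$

By (6) and (7), every new exterior error has norm at most

$$3\sqrt2K\le17\nu\sqrt s+R/2. \tag{10}$$

In the last round, $\hat x$ has a residual sum of squares no larger than that of the true root entry. Lemma 9 with $u=0$ and $b=s$ gives $\psi_s(\hat x-x^\circ)\le3K$. Hence (10) also bounds $\|\hat x-x^\circ\|$.

**Step 6: iteration.** Initially $R\le N\eta p\max_t\Sigma_{tt}^{1/2}\le N\sigma/\sqrt n$. With probability at least $1-\delta$, all rounds satisfy (10). Since $n_t\ge n2^{t-T-2}$,

$$\|\hat x-x^\circ\|\le\frac{2^{-T}N\sigma}{\sqrt n}+C\sigma\sum_{t=1}^T2^{t-T}\sqrt{\frac{s\ell}{n_t}}\le C\sigma\sqrt{\frac{s\ell}n}.$$

This proves (3).

For the running time, each moment takes at most $Np^q$ values. There are therefore at most $(Np^q)^q$ values of $\mu$, and at most $P=(s+1)N(pN)^k(Np^q)^q$ patterns per layer. A round makes $O(M)$ updates. Each update evaluates at most $P^3$ splices, at cost $O(n_tp)$ each. Building and searching the graphs takes time polynomial in $M$ and $P$. ∎

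### B.2 Proof of Proposition 2

Put $\bar v=v/\sqrt p$. This is an eigenvector of $\Sigma$ with eigenvalue $p^{-6}$. All other eigenvalues are at least $4\sin^2(\pi/2p)\ge4/p^2$.

The least singular value of an $n\times(p-1)$ standard Gaussian matrix is at least $\sqrt{p-1}-\sqrt n-\tau$ with probability at least $1-e^{-\tau^2/2}$. Also $\|y\|^2\sim2\sigma^2\chi_n^2$. Hence, with probability at least $1-Ce^{-cp}$,

$$AA^\top\succeq(4p)^{-1}I\qquad\text{and}\qquad\|y\|^2\le2\sigma^2p .$$

On this event there is $x'$ with $Ax'=y$ and $\|x'\|\le3p\sigma$.

Let $\operatorname{pen}$ denote the penalty. Every $x$ satisfies $|\bar v^\top x|\le\|x\|_1/\sqrt p$ and $|\bar v^\top x|\le\sqrt p\,\|Dx\|_1/2$. A minimiser $x$ has $\operatorname{pen}(x)\le\operatorname{pen}(x')$, so

$$(\lambda_1+2\lambda_2)|\bar v^\top x|\le\sqrt p\operatorname{pen}(x')\le(\lambda_1+2\lambda_2)\,p\|x'\|.$$

Thus $|\bar v^\top x|\le3p^2\sigma$, whereas $\bar v^\top x^*=p^3\sigma$. The claim follows from $\|x-x^*\|_\Sigma\ge p^{-3}|\bar v^\top(x-x^*)|$. ∎

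### B.3 Proof of Proposition 3

A clause of a 3-SAT formula can be written as a linear equation with two binary slack variables. By the sparsification lemma of Impagliazzo et al. (2001), the hypothesis gives $c_1>0$ with the following property. No randomised algorithm decides in time $O(2^{c_1m})$ whether $Ez=b$ has a solution $z\in\{0,1\}^m$. Here $E$ has at most $m$ rows, each with at most five nonzero entries, all equal to $\pm1$.

Pad $m$ to a multiple of $k$, and split the variables into $k$ equal groups. Put $K=2^{m/k}$ and $p=(2k+1)K$.

Build a matrix $H$ with $p-1$ columns. For each assignment $z$ of group $i$, extended by zero, place the column $(Ez,e_i)$ at its own position in $((2i-1)K,2iK]$. Here $e_i$ is the $i$th unit vector of $\mathbb R^k$. All other columns vanish.

Take $n=p$ independent Rademacher vectors $g_i'$, and set

$$a_i=D^\top H^\top g_i',\qquad y_i=g_i'^\top(b,\mathbf 1_k).$$

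A solution of the system gives a vector $x^*$ with $k$ unit jumps, values in $\{0,\dots,k\}$, spacing at least $K$, and $HDx^*=(b,\mathbf1_k)$. For large $m$, Model 1 and (2) then hold with zero noise and

$$w=p,\qquad s=k,\qquad\sigma=1/p,\qquad\eta=p^{-3},\qquad N=kp^3+1 .$$

Guarantee (3) gives $\|HD\hat x-(b,\mathbf1_k)\|\le1/p$ with probability at least $2/3$. The vector $D\hat x$ has at most $k$ nonzero entries. The last $k$ rows therefore force exactly one in each group, within $1/p$ of $1$. The corresponding assignments satisfy each equation to within $(5k+1)/p<1$. Since the quantities are integers, they satisfy it exactly.

Running the estimator with a time limit and checking its answer decides the system in time $O(p^{3+4ck})=O(2^{(3/k+4c)m})$. This is a contradiction for $c=c_1/8$ and $k>6/c_1$. ∎

### B.4 Proof of Theorem 4

**Step 1: a representation of $Z$.** A flow has the same total on every $E_j$, called its value. Evaluating the value of column $\alpha$ on its own layer gives

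$$\sum_{\beta\in E_j}Z_{\alpha\beta}=z_\alpha\qquad\text{for every }j. \tag{11}$$

In particular, $z$ is the sum of the columns indexed by $E_0$, so it is a unit flow.

Given the data, let $\xi\sim N(0,Z)$, and let $\mathbb E_\xi$ denote expectation over $\xi$. Almost surely $\xi$ is a flow. Its value $\theta$ satisfies $\mathbb E_\xi\theta^2=1$ and $\mathbb E_\xi\theta\xi_\alpha=z_\alpha$. Put

$$u=\sum_\alpha\xi_\alpha v_\alpha-\theta x^\circ,\qquad\Theta^2=\mathbb E_\xi\|u\|_\Sigma^2 .$$

Then $\bar x-x^\circ=\mathbb E_\xi\theta u$, so $\|\bar x-x^\circ\|_\Sigma\le\Theta$.

For $\alpha\in E_j$, let $u_\alpha$ equal the values of $\alpha$ minus $x^\circ$ on $B_j\cup B_{j+1}$, and zero elsewhere. By conservation of flow, $u=\sum_{\alpha\in E_j}\xi_\alpha u_\alpha$ on these two blocks. Since $Z$ is diagonal within $E_j$, every positive semidefinite $Q_j$ supported on these blocks satisfies

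$$\mathbb E_\xi\|u\|_{Q_j}^2=\sum_{\alpha\in E_j}z_\alpha\|u_\alpha\|_{Q_j}^2 . \tag{12}$$

The objective (4) equals $\mathbb E_\xi\|\theta\epsilon'-Au\|^2$. The path of $x^\circ$ gives a feasible rank-one matrix with objective $\|\epsilon'\|^2$. Taking the whole sample as the batch, we obtain

$$\mathbb E_\xi\|u\|_{\mathrm e}^2\le2\zeta(\bar x-x^\circ). \tag{13}$$

**Step 2: the decomposition.** After a projection, we may assume that $F$ and all $G_j$ map into the range of $\Sigma$. Let $P$ be the orthogonal projection onto $V=\operatorname{range}F$. For $\alpha\in E_j$, put $h_\alpha=(I-P)G_ju_\alpha$. These vectors are deterministic, and

$$\Sigma^{1/2}u=W_0+W_1,\qquad W_0=P\Sigma^{1/2}u,\qquad W_1=\sum_\alpha\xi_\alpha h_\alpha .$$

Definition 2 and (12) give the first inequality below. The second follows from it, using $Z_{\alpha\beta}\ge0$, (11) and $2ab\le a^2+b^2$:

$$\sum_\alpha z_\alpha\|h_\alpha\|^2\le\Lambda\Theta^2,\qquad\sum_{\alpha,\beta}Z_{\alpha\beta}\|h_\alpha\|\|h_\beta\|\le(M+1)\Lambda\Theta^2 . \tag{14}$$

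**Step 3: concentration.** The logarithm of the number of edges is at most $Ck\ell$. Put

$$\gamma=C\sqrt{k\ell/n},\qquad\gamma'=C\sqrt{(d+k\ell)/n}.$$

Apply Lemma 8 to every $\operatorname{span}(h_\alpha,h_\beta)$ and every $V+\operatorname{span}(h_\alpha)$. With probability at least $1-\delta$, for all $\alpha,\beta$,

$$|h_\alpha^\top\Xi h_\beta|\le\gamma\|h_\alpha\|\|h_\beta\|,\qquad\|P\Xi h_\alpha\|\le\gamma'\|h_\alpha\|,\qquad\|P\Xi P\|_{\rm op}\le\gamma',$$

$$|\chi^\top h_\alpha|\le\sigma\gamma\|h_\alpha\|,\qquad\|P\chi\|\le\sigma\gamma' .$$

Write $\Lambda'=(M+1)\Lambda$. By (14),

$$|\mathbb E_\xi W_1^\top\Xi W_1|\le\gamma\Lambda'\Theta^2,\qquad\mathbb E_\xi\|P\Xi W_1\|^2\le\gamma'^2\Lambda'\Theta^2 .$$

Since $\mathbb E_\xi\|W_0\|^2\le\Theta^2$, the condition on $n$ gives

$$\big|\mathbb E_\xi\|u\|_{\mathrm e}^2-\Theta^2\big|\le(\gamma'+2\gamma'\sqrt{\Lambda'}+\gamma\Lambda')\Theta^2\le\Theta^2/2 .$$

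Also $\sum_\alpha z_\alpha=M+1$, so (14) and the Cauchy–Schwarz inequality give

$$\zeta(\bar x-x^\circ)=\chi^\top\mathbb E_\xi\theta W_0+\sum_\alpha z_\alpha\chi^\top h_\alpha\le\sigma(\gamma'+\gamma\sqrt{\Lambda'})\Theta .$$

Substituting into (13) yields $\Theta\le4\sigma(\gamma'+\gamma\sqrt{\Lambda'})$, which proves (5).

Finally, the path $\tilde x$ uses edge $\alpha$ with probability $z_\alpha$. For a local $Q\preceq\Sigma$, summing (12) over $j$ gives

$$\mathbb E(\|\tilde x-x^\circ\|_Q^2\mid A,y)=\mathbb E_\xi\|u\|_Q^2\le\Theta^2 .\qquad ∎$$

### B.5 Proof of Proposition 5

**(i)** We use the innovations decomposition familiar from time-varying systems (Dewilde and van der Veen, 1998).

Let $\mathcal F_j$ be the span of the columns of $\Sigma_0^{1/2}$ in blocks $1,\dots,j$, and let $\mathcal H_j=\mathcal F_j\ominus\mathcal F_{j-1}$. Let $V_j$ be the projection onto $\mathcal H_j$ of the span of the columns in blocks $j+2,\dots,M$. The rank assumption gives $\dim V_j\le r$.

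Let $P_j$ project onto $\mathcal H_j\ominus V_j$, and let $P$ project onto $\bigoplus_jV_j$. These projections are mutually orthogonal, and

$$\Sigma_0^{1/2}=P\Sigma_0^{1/2}+\sum_{j=1}^MP_j\Sigma_0^{1/2}.$$

The columns of $P_j\Sigma_0^{1/2}$ outside $B_j\cup B_{j+1}$ vanish. If $r=0$, then $\Sigma_0=\sum_j\Sigma_0^{1/2}P_j\Sigma_0^{1/2}$ is local.

Since $\Sigma\preceq\Lambda\Sigma_0$, we can write $\Sigma^{1/2}=K\Sigma_0^{1/2}$ with $\|K\|_{\rm op}^2\le\Lambda$. Take $F=KP\Sigma_0^{1/2}$, $G_0=0$ and $G_j=KP_j\Sigma_0^{1/2}$. Then $\sum_jG_j^\top G_j\preceq\Lambda\Sigma_0\preceq\Lambda\Sigma$.

**(ii)** Write $x_{>j}$ for the restriction of $x$ to the blocks after $B_j$. Consider the spans of the columns of $\Sigma^{1/2}$ before and after $B_j$. In the latter span, let $V_j$ be generated by the canonical directions whose correlations exceed $(1-1/\Lambda_0)^{1/2}$. Then $\dim V_j\le r$. Let $P$ project onto $\sum_jV_j$.

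If $x$ vanishes on $B_j$, then $\|x\|_\Sigma$ is at least the distance from $\Sigma^{1/2}x_{>j}$ to the former span. Expanding in canonical directions gives

$$\|(I-P)\Sigma^{1/2}x_{>j}\|\le\sqrt{\Lambda_0}\,\|x\|_\Sigma. \tag{15}$$

This also holds for $j=0$.

Let $R_jx$ and $R_j'x$ be extensions of least $\Sigma$-norm of the restrictions of $x$ to $B_j$ and to $B_j\cup B_{j+1}$. Choose them linearly in $x$, with $R_0=0$. For $0\le j<M$, put

$$T_jx=(R_j'x-R_jx)_{>j}-(R_j'x-R_{j+1}x)_{>j+1}.$$

This equals $x_{B_{j+1}}-(R_jx)_{>j}+(R_{j+1}x)_{>j+1}$, so the sum telescopes to $\sum_jT_jx=x$. Also $T_jx$ depends only on the values of $x$ on $B_j\cup B_{j+1}$.

The two differences in the definition of $T_j$ vanish on $B_j$ and on $B_{j+1}$, respectively. Each has $\Sigma$-norm at most $2\|x\|_\Sigma$. By (15), the matrix $G_j=(I-P)\Sigma^{1/2}T_j$ satisfies $\|G_jx\|\le4\sqrt{\Lambda_0}\|x\|_\Sigma$. Taking $F=P\Sigma^{1/2}$ and $G_M=0$ completes the proof. ∎

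## C PROOFS OF THE RESULTS IN SECTION 3

*Proof of Proposition 7.*

**(i)** On the event (3), each $t_i$ has a change point of $\hat x$ within distance $\omega(\varepsilon_n)<\Delta/2$. These $s$ points are distinct. Since $|S(\hat x)|\le s$, they are all of $S(\hat x)$.

**(ii)** Let $x'$ attain $\omega(\sigma/\sqrt n)$. The Kullback–Leibler divergence between the two laws of the data is $n\|x'-x^*\|_\Sigma^2/(2\sigma^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

No set lies within Hausdorff distance less than $\omega(\sigma/\sqrt n)/2$ of both $S(x')$ and $S(x^*)$. The two error probabilities therefore sum to at least $1/2$.

**(iii)** If $x$ has no change point at distance less than $h$ from $t_i$, then it is constant on $(t_i-h,t_i+h]$. On this window $x^*-x$ is a step of size $\kappa_i$. Hence $\|x-x^*\|_\Sigma^2\ge\kappa_i^2\vartheta_i(h)>\varepsilon^2$.

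**(iv)** Define $Q_i$ by

$$\|x\|_{Q_i}^2=\min\{\|x'\|_\Sigma^2:x'=x\text{ on }(t_i-h,t_i+h]\}.$$

Then $0\preceq Q_i\preceq\Sigma$. The window has length at most $w$, so $Q_i$ is local.

If $\tilde x$ is constant on the window, then $\|\tilde x-x^*\|_{Q_i}^2\ge\kappa_i^2\vartheta_i(h)$. By Theorem 4 and Markov's inequality, this has conditional probability at most $\bar\varepsilon_n^2/\{\kappa_i^2\vartheta_i(h)\}$. A union bound and the counting argument in (i) complete the proof. ∎
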